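\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\textbf{A Short Convergence Proof for Newton-Step-Based Hard Thresholding Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-step-based iterative hard thresholding (NSIHT) and hard thresholding pursuit (NSHTP) recover a sparse signal by thresholding a regularized Newton step. Meng and Zhao established their convergence under the restricted isometry property. Their proof and its later simplification both treat the Newton step as an additive perturbation of a gradient step. In this paper, we show that no perturbation argument is needed. The Newton step is exactly a gradient step with weighted measurements, and a single Rayleigh-quotient estimate controls it. This gives short, self-contained proofs of all the recovery theorems of Meng and Zhao, with and without noise. The same proofs yield constants that are at least as good, and they cover a larger set of stepsizes and regularization parameters.
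\end{abstract}

\section{Introduction}

Compressed sensing is concerned with reconstructing a sparse signal from far fewer linear measurements than its length \cite{CRT06, D06, FR13}. Given a matrix $A\in\mathbb{R}^{m\times n}$ with $m<n$ and measurements $y\in\mathbb{R}^m$, the task is often modelled as
\begin{equation}\label{model}
\min_x\{\|y-Ax\|_2^2:~\|x\|_0\le k\},
\end{equation}
in which $\|x\|_0$ counts the nonzero entries of $x$.

Methods for this task include $\ell_1$-minimization \cite{CT05}, greedy pursuits \cite{NT09, TG07} and thresholding algorithms. The basic members of the last family are iterative hard thresholding (IHT) \cite{BD09} and hard thresholding pursuit (HTP) \cite{F11}. Both threshold the gradient step $x^p+A^T(y-Ax^p)$. Foucart \cite{F11} proved that they succeed when the restricted isometry constant of $A$ obeys $\delta_{3k}<1/\sqrt3$. For IHT, Zhao and Luo \cite{ZL23} raised this threshold to $(\sqrt5-1)/2$ (see also \cite{SL18}).

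Meng and Zhao \cite{MZ20} replaced the gradient step by the regularized Newton step
\begin{equation}\label{newton}
u^p=x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p),
\end{equation}
and called the resulting algorithms NSIHT and NSHTP. Their main theorem says that NSIHT recovers every $k$-sparse signal if $\delta_{3k}<1/\sqrt3$ and $(\epsilon,\lambda)$ lies in an explicit region. They also obtained error bounds for both algorithms under noise. Their key lemma, used again in \cite{MZ21}, writes the iteration matrix as $(I-A^TA)+B$ by means of a Neumann series and then determines the norm of $B$. The simplest treatment we know of is due to Bian, Sun, Zhao, Zhou and Meng \cite[Lemma 3.1]{BSZZM26}, in a study of nonnegative signals. It replaces the series by the spectral mapping theorem, but it keeps the splitting and the analysis of $B$.

We dispense with the splitting. Once the inverse in (\ref{newton}) is moved to the other side of $A^T$, the iteration matrix becomes $I-A^TWA$ with $W$ positive definite, and the definition of $\delta_{3k}$ applies to it directly. Our contribution is twofold: (a) we prove Theorems 3.4, 4.1 and 4.3 and Corollary 3.5 of \cite{MZ20} from the definitions, each in a few lines; (b) we obtain weaker hypotheses and better constants from the same lines.

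The tools have a history. The identity for moving the inverse is classical. Tirer and Giryes \cite{TG20} and Garber and Tirer \cite{GT24} interpreted pseudoinverse steps, with or without regularization, as gradient steps for weighted least squares. The closest precedent for our viewpoint is the work of Li, Liu and Mi \cite{LLM14}, who analyzed thresholded pseudoinverse steps through the restricted isometry of $(AA^T)^{-1/2}A$. Bounding the effect of such a preconditioner by its extreme eigenvalues is a familiar device. Our Lemma \ref{lem-thr} is Foucart's argument \cite{F11} in condensed form. Lemma \ref{lem-pur} joins his noiseless estimate with the separation of signal and noise used by Needell and Tropp \cite{NT09}. What we add is the observation that these tools give the theorems of \cite{MZ20}, constants included, without the key lemma of that paper.

Section II recalls the algorithms and rewrites the Newton step. Section III proves the main theorem, and Section IV deals with noise and with the pursuit step. Section V compares the argument with the earlier ones.

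\section{Newton-Step-Based Algorithms in Weighted Form}

For $\Omega\subseteq\{1,\dots,n\}$, the vector $x_\Omega\in\mathbb{R}^n$ agrees with $x$ on $\Omega$ and vanishes elsewhere, and $A_\Omega$ consists of the columns of $A$ indexed by $\Omega$. A vector is $k$-sparse if its support $\supp(x)$ has at most $k$ elements. The operator ${\cal H}_k$ keeps $k$ entries of largest magnitude and sets the others to zero, with ties broken arbitrarily. We write $\sigma_1\ge\dots\ge\sigma_m\ge0$ for the singular values of $A$, so the $\sigma_i^2$ are the eigenvalues of $AA^T$.

Fix $\epsilon>0$, $\lambda>0$ and a $k$-sparse starting point $x^0$ (see Remark \ref{rem-start}). With $u^p$ as in (\ref{newton}) and $\Lambda^p:=\supp({\cal H}_k(u^p))$, the algorithms of \cite{MZ20} are the following.
\begin{itemize}
\item \textbf{NSIHT:} $x^{p+1}={\cal H}_k(u^p)$.
\item \textbf{NSHTP:} $x^{p+1}$ minimizes $\|y-Az\|_2$ subject to $\supp(z)\subseteq\Lambda^p$.
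\end{itemize}

Since $(A^TA+\epsilon I)A^T=A^T(AA^T+\epsilon I)$, the step (\ref{newton}) is the same as
\begin{equation}\label{weighted}
u^p=x^p+A^TW(y-Ax^p),\quad W:=\lambda(AA^T+\epsilon I)^{-1}.
\end{equation}
The matrix $W$ is symmetric, and its extreme eigenvalues are
\[
a:=\frac{\lambda}{\epsilon+\sigma_1^2}\quad\le\quad b:=\frac{\lambda}{\epsilon+\sigma_m^2}.
\]

\begin{Def}\label{def-ric}
\cite{CT05} The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ for which $1-\delta\le\|Az\|_2^2\le1+\delta$ whenever $z$ is a $t$-sparse unit vector.
\end{Def}

In particular, $\delta_t$ is nondecreasing in $t$, and $1-\delta_t\le\sigma_1^2$. The hypotheses in \cite{MZ20} are
\begin{gather}
\delta_{3k}<c,\quad
\epsilon>\max\Big\{\sigma_1^2,\Big(\frac{\sigma_1^2-\sigma_m^2}{c-\delta_{3k}}-1\Big)\sigma_1^2\Big\},\label{H1}\\
\epsilon+\sigma_1^2-(c-\delta_{3k})\frac{\epsilon+\sigma_1^2}{\sigma_1^2}<\lambda\le\epsilon+\sigma_m^2,\label{H2}
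\end{gather}
with $c=1/\sqrt3$ for NSIHT and $c=1/2$ for NSHTP.

\section{Exact Recovery via NSIHT in Noiseless Settings}

Two short lemmas precede the theorem. The first accounts for the Newton step, and the second for the thresholding.

\begin{Lem}\label{lem-rip}
Let $M\in\mathbb{R}^{m\times m}$ be symmetric with eigenvalues in $[\mu_1,\mu_2]$, where $\mu_1\ge0$. If $\supp(v)\subseteq\Omega$ and $|\Omega|\le t$, then
\begin{multline*}
\|[(I-A^TMA)v]_\Omega\|_2\\
\le\max\{1-\mu_1(1-\delta_t),~\mu_2(1+\delta_t)-1\}\,\|v\|_2 .
\end{multline*}
\end{Lem}

\emph{Proof.} Every unit vector $z$ supported on $\Omega$ satisfies
\[
\mu_1(1-\delta_t)\le\langle Az,MAz\rangle\le\mu_2(1+\delta_t).
\]
So no eigenvalue of the symmetric matrix $I-A_\Omega^TMA_\Omega$ exceeds the stated maximum in modulus. \hfill$\Box$

\begin{Lem}\label{lem-thr}
Let $u=x+w$, where $\supp(x)\subseteq S$ and $|S|\le k$. Let $\Lambda=\supp({\cal H}_k(u))$ and $\Omega\supseteq S\cup\Lambda$. Then
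\[
\|x_{S\setminus\Lambda}\|_2\le\sqrt2\|w_\Omega\|_2,\quad
\|{\cal H}_k(u)-x\|_2\le\sqrt3\|w_\Omega\|_2 .
\]
\end{Lem}

\emph{Proof.} Cancelling the common entries in $\|u_S\|_2^2\le\|u_\Lambda\|_2^2$ gives $\|u_{S\setminus\Lambda}\|_2\le\|u_{\Lambda\setminus S}\|_2=\|w_{\Lambda\setminus S}\|_2$. As $x=u-w$,
\begin{equation}\label{missed}
\|x_{S\setminus\Lambda}\|_2\le\|w_{\Lambda\setminus S}\|_2+\|w_{S\setminus\Lambda}\|_2\le\sqrt2\|w_\Omega\|_2 .
\end{equation}
The second bound follows because ${\cal H}_k(u)-x=w_\Lambda-x_{S\setminus\Lambda}$ and these two terms are orthogonal. \hfill$\Box$

For $M=W$ and $t=3k$, the constant in Lemma \ref{lem-rip} is
\[
\gamma:=\max\{1-a(1-\delta_{3k}),~b(1+\delta_{3k})-1\}.
\]
We can now prove the main theorem, which contains \cite[Theorem 3.4]{MZ20}.

\begin{Thm}\label{thm-main}
Let $x$ be $k$-sparse and $y=Ax$. The NSIHT iterates satisfy
\[
\|x^{p+1}-x\|_2\le\sqrt3\,\gamma\,\|x^p-x\|_2 ,
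\]
so they converge to $x$ if $\gamma<1/\sqrt3$. This is the case whenever (\ref{H1}) and (\ref{H2}) hold with $c=1/\sqrt3$.
\end{Thm}

\emph{Proof.} By (\ref{weighted}), $w:=u^p-x=(I-A^TWA)(x^p-x)$. Let $\Omega$ be the union of the supports of $x$, $x^p$ and $x^{p+1}$, so that $|\Omega|\le3k$. Lemmas \ref{lem-thr} and \ref{lem-rip} give
\[
\|x^{p+1}-x\|_2\le\sqrt3\|w_\Omega\|_2\le\sqrt3\,\gamma\,\|x^p-x\|_2 .
\]
The right inequality in (\ref{H2}) says that $b\le1$, and hence $a\le1$. The left one says that $(1-a)\sigma_1^2<c-\delta_{3k}$. Thus
\begin{equation}\label{compare}
\gamma\le\delta_{3k}+(1-a)(1-\delta_{3k})\le\delta_{3k}+(1-a)\sigma_1^2<c,
\end{equation}
which proves the last assertion. \hfill$\Box$

The bound on $\epsilon$ in (\ref{H1}) was not used. Its second term only expresses that the interval (\ref{H2}) is nonempty. The stepsize $\lambda=\epsilon$ gives the next statement.

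\begin{Cor}\label{cor}
If $\delta_{3k}<1/\sqrt3$ and
\[
\lambda=\epsilon>\Big(\frac{1-\delta_{3k}}{1/\sqrt3-\delta_{3k}}-1\Big)\sigma_1^2,
\]
then the NSIHT iterates for $y=Ax$ converge to $x$, for every $k$-sparse $x$.
\end{Cor}

\emph{Proof.} Here $b\le1$ and $1-a=\sigma_1^2/(\epsilon+\sigma_1^2)$, so the first inequality in (\ref{compare}) gives $\gamma<1/\sqrt3$. \hfill$\Box$

This contains \cite[Corollary 3.5]{MZ20}, where the numerator is $\sigma_1^2\ge1-\delta_{3k}$.

\section{Error Bounds for NSIHT and NSHTP in Noisy Settings}

Now let $x\in\mathbb{R}^n$ be arbitrary and $y=Ax+e$. Put $S=\supp({\cal H}_k(x))$ and $e'=A(x-x_S)+e$, so that $y=Ax_S+e'$. For either algorithm, (\ref{weighted}) gives
\[
w:=u^p-x_S=(I-A^TWA)(x^p-x_S)+A^TWe' .
\]
With $\Omega=S\cup\supp(x^p)\cup\Lambda^p$, Lemma \ref{lem-rip} therefore yields
\begin{equation}\label{wbound}
\|w_\Omega\|_2\le\gamma\|x^p-x_S\|_2+\beta\|e'\|_2 ,
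\end{equation}
where $\beta:=\|A^TW\|_2=\max_i\lambda\sigma_i/(\epsilon+\sigma_i^2)$.

The function $s/(\epsilon+s^2)$ increases on $[0,\sqrt\epsilon]$. By this fact and (\ref{compare}), the hypotheses (\ref{H1}) and (\ref{H2}) imply
\begin{equation}\label{constants}
\beta=\frac{\lambda\sigma_1}{\epsilon+\sigma_1^2},\quad
\gamma\le\gamma_0:=\delta_{3k}+\sigma_1^2-\frac{\lambda\sigma_1^2}{\epsilon+\sigma_1^2}<c .
\end{equation}
Both theorems of this section assert that, for all $p\ge0$,
\begin{equation}\label{error}
\|x^{p+1}-x_S\|_2\le\rho^{p+1}\|x^0-x_S\|_2+\frac{C}{1-\rho}\|e'\|_2
\end{equation}
with certain constants $0\le\rho<1$ and $C\ge0$. Summing a geometric series, we see that it is enough to prove
\begin{equation}\label{onestep}
\|x^{p+1}-x_S\|_2\le\rho\|x^p-x_S\|_2+C\|e'\|_2 .
\end{equation}

\begin{Thm}\label{thm-iht}
If $\gamma<1/\sqrt3$, then NSIHT satisfies (\ref{error}) with $\rho=\sqrt3\gamma$ and $C=\sqrt3\beta$. If (\ref{H1}) and (\ref{H2}) hold with $c=1/\sqrt3$, then it satisfies (\ref{error}) with
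\[
\rho=\sqrt3\,\gamma_0<1,\qquad C=\frac{\sqrt3\lambda\sigma_1}{\epsilon+\sigma_1^2}.
\]
\end{Thm}

\emph{Proof.} Lemma \ref{lem-thr} gives $\|x^{p+1}-x_S\|_2\le\sqrt3\|w_\Omega\|_2$. Inserting (\ref{wbound}) proves (\ref{onestep}) for the first pair of constants, and (\ref{constants}) then proves it for the second. \hfill$\Box$

Since $\rho^{p+1}\le\rho^p$, the second assertion gives \cite[Theorem 4.1]{MZ20}, whose constant $\tau$ equals $C/(1-\rho)$.

For NSHTP we also need to estimate the pursuit step. That step is linear in the data, so the signal and the noise can be handled one at a time.

\begin{Lem}\label{lem-pur}
Let $\delta_{2k}<1$ and $|\Lambda|\le k$. The minimizer $z^*$ of $\|y-Az\|_2$ subject to $\supp(z)\subseteq\Lambda$ satisfies
\[
\|z^*-x_S\|_2\le\frac{\|x_{S\setminus\Lambda}\|_2}{\sqrt{1-\delta_{2k}^2}}+\frac{\|e'\|_2}{\sqrt{1-\delta_k}} .
\]
\end{Lem}

\emph{Proof.} As $A_\Lambda$ is injective, $z^*=z'+z''$, where $z'$ and $z''$ are the minimizers for the data $Ax_S$ and $e'$, respectively. The vector $Az''$ is an orthogonal projection of $e'$, so $\sqrt{1-\delta_k}\,\|z''\|_2\le\|e'\|_2$.

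For $d:=z'-x_S$, the normal equations read $(A^TAd)_\Lambda=0$, that is, $d_\Lambda=[(I-A^TA)d]_\Lambda$. Lemma \ref{lem-rip}, with $M=I$ and the index set $S\cup\Lambda$, gives $\|d_\Lambda\|_2\le\delta_{2k}\|d\|_2$. Hence
\[
\|x_{S\setminus\Lambda}\|_2^2=\|d\|_2^2-\|d_\Lambda\|_2^2\ge(1-\delta_{2k}^2)\|d\|_2^2 .
\]
It remains to use $\|z^*-x_S\|_2\le\|d\|_2+\|z''\|_2$. \hfill$\Box$

\begin{Thm}\label{thm-htp}
If $2\gamma^2+\delta_{2k}^2<1$, then NSHTP satisfies (\ref{error}) with
\[
\rho=\frac{\sqrt2\,\gamma}{\sqrt{1-\delta_{2k}^2}},\qquad
C=\frac{\sqrt2\,\beta}{\sqrt{1-\delta_{2k}^2}}+\frac1{\sqrt{1-\delta_k}} .
\]
If (\ref{H1}) and (\ref{H2}) hold with $c=1/2$, then it satisfies (\ref{error}) with $\rho=\sqrt3\,\gamma_0/\sqrt{1-\delta_{2k}^2}<1$ and
\[
C=\frac{\sqrt3\lambda\sigma_1}{\sqrt{1-\delta_{2k}^2}\,(\epsilon+\sigma_1^2)}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}} .
\]
\end{Thm}

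\emph{Proof.} In both cases $\delta_{2k}<1$. Apply Lemma \ref{lem-pur} with $\Lambda=\Lambda^p$, and bound $\|x_{S\setminus\Lambda}\|_2$ by (\ref{missed}) and (\ref{wbound}). This is (\ref{onestep}) with the first pair of constants. In the second case, (\ref{constants}) and $1-\delta_{2k}\le\sqrt{1-\delta_k}$ show that the second pair is at least as large. Its $\rho$ is below $1$ because $\gamma_0<1/2$ and $\delta_{2k}<1/2$. \hfill$\Box$

The second assertion gives \cite[Theorem 4.3]{MZ20}, again with $\tau=C/(1-\rho)$. The first shows that NSHTP needs no stronger hypothesis than NSIHT. Indeed, (\ref{H1}) and (\ref{H2}) with $c=1/\sqrt3$ already imply $2\gamma^2+\delta_{2k}^2<1$.

\begin{rem}\label{rem-start}
The sparsity of $x^0$ is not mentioned in the theorems of \cite{MZ20}, but their proofs use it. It does not matter for the convergence in Section III, since $x^1$ is always $k$-sparse. It cannot be omitted from the error bounds. To see this, let $A$ have unit columns, $AA^T=3I$ and small $\delta_{3k}$ (three mutually unbiased bases in high dimension will do). Take $\epsilon>3$ and $\lambda=\epsilon+3$, so that $W=I$. Let $x$ be the first coordinate vector, $e=0$ and $x^0=x+\frac12A^TAx$. Then $u^0=x-A^TAx$ has first entry zero, and both algorithms give $\|x^1-x\|_2\ge1>\sqrt3/2=\|x^0-x\|_2$.
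\end{rem}

\section{Comparison with Earlier Analyses}

Nothing in this section is needed for the proofs above.

\subsection{Steps that are no longer needed}

To control the Newton step, \cite[Lemma 3.2]{MZ20} and \cite[Lemma 3.1]{BSZZM26} proceed in four stages. They split off a matrix $B$, by a series or by functional calculus. They quote a bilinear estimate for $I-A^TA$. They find the spectrum of $B$ and check its sign and monotonicity in order to obtain $\|B\|_2$. Finally, they convert the bilinear bound into a norm bound. Here the identity (\ref{weighted}) and the single display in the proof of Lemma \ref{lem-rip} take the place of all four.

For the pursuit step, \cite{MZ20} quotes a lemma from \cite{BFH16, Z20}. Bounds of that type are usually derived by solving a quadratic inequality that mixes signal and noise (see, e.g., \cite[Lemmas 3.1 and 3.2]{ZL23}). Linearity removes this computation from Lemma \ref{lem-pur}.

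The thresholding estimate remains, and there is a reason for this. When $AA^T=\sigma_1^2I$ and $\lambda=\epsilon+\sigma_1^2$, NSIHT is IHT. Any proof of Theorem \ref{thm-main} must therefore establish Foucart's guarantee for such matrices. Apart from the translation (\ref{compare}) of the hypotheses, our proof adds to that case only (\ref{weighted}) and the factors $a$ and $b$.

The sharp thresholding constant $\phi=(1+\sqrt5)/2$ of \cite{SL18, ZL23}, which is quoted in \cite{BSZZM26}, costs one more line. Since $\phi^{-1}+\phi^{-2}=1$, the first inequality in (\ref{missed}) and the Cauchy--Schwarz inequality give
\[
\|x_{S\setminus\Lambda}\|_2^2\le\phi\|w_\Lambda\|_2^2+\phi^2\|w_{S\setminus\Lambda}\|_2^2 .
\]
Adding $\|w_\Lambda\|_2^2$ and using $1+\phi=\phi^2$, we get $\|{\cal H}_k(u)-x\|_2\le\phi\|w_\Omega\|_2$. So $\sqrt3$ may be replaced by $\phi$ throughout Theorems \ref{thm-main} and \ref{thm-iht}.

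\subsection{Admissible parameters $(\epsilon,\lambda)$}

For $\delta_{3k}<1$, the condition $\gamma<1/\sqrt3$ is equivalent to
\[
\Big(1-\frac1{\sqrt3}\Big)\frac{\epsilon+\sigma_1^2}{1-\delta_{3k}}<\lambda<\Big(1+\frac1{\sqrt3}\Big)\frac{\epsilon+\sigma_m^2}{1+\delta_{3k}} .
\]
Such a stepsize exists exactly when
\begin{equation}\label{ratio}
\frac{\epsilon+\sigma_1^2}{\epsilon+\sigma_m^2}\cdot\frac{1+\delta_{3k}}{1-\delta_{3k}}<2+\sqrt3 .
\end{equation}
The singular values enter (\ref{ratio}) through a ratio, whereas the additive splitting brings in the difference $\sigma_1^2-\sigma_m^2$. That difference appears in (\ref{H1}). It also appears in the condition $\delta_{3k}+\sigma_1^2-\sigma_m^2<1/\phi$, under which \cite[Theorem 3.2]{BSZZM26} admits every $\epsilon>0$.

For example, let $A$ have independent $N(0,1/m)$ entries, with $n=25m$ and $m\to\infty$. Then $\sigma_1$ and $\sigma_m$ tend almost surely to $\sqrt{n/m}\pm1$, that is, to $6$ and $4$ \cite{BY93}. At these values the condition of \cite{BSZZM26} fails, and (\ref{H1}) requires $\epsilon>1200$. By contrast, (\ref{ratio}) holds for every $\epsilon>0$ as soon as $\delta_{3k}\le1/5$.

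\section{Conclusions}

The regularized Newton step of NSIHT and NSHTP is a gradient step with a positive definite weight on the measurements. The weight multiplies the lower and upper restricted isometry bounds by its extreme eigenvalues, and the contraction argument needs nothing else from it. All the recovery guarantees of Meng and Zhao follow from this observation, without series expansions or perturbation estimates, and they hold on a larger set of parameters.

\end{document}
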